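# A CRITERION FOR SUFFICIENCY OF THE STOCHASTIC MAXIMUM PRINCIPLE FOR ELLIPTIC SYSTEMS WITH CONTROLLED COVARIANCE

Claude

*Autonomous unpublished manuscript*

We study the control of a uniformly elliptic forward equation together with a backward equation whose generator is affine in $y$ and independent of $z$. The data are smooth and bounded, the initial cost is convex, and the control set is an arbitrary compact set. The maximum principle is taken in global form: the control minimizes the Bellman Hamiltonian evaluated at the first-order adjoint processes. We prove that this condition is sufficient, with no convexity in the forward state or the control, if all forward coordinates but one form an autonomous uncontrolled diffusion. When the forward coefficients depend only on the control and the covariance is not constant, this structure is also necessary, up to a linear change of variables. Every other such system has a smooth cost with a continuum of nonoptimal controls satisfying both this principle and Peng's.

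*Key words and phrases:* forward and backward stochastic differential equation, stochastic maximum principle, sufficient conditions of optimality, controlled diffusion coefficient, Bellman equation.

**1. Introduction.** This paper concerns the system

$$
\begin{aligned}
dx_t&=b(t,x_t,v_t)\,dt+\sigma(t,x_t,v_t)\,dW_t, & x_0&\in\mathbf R^n,\\
dy_t&=-[A_ty_t+f(t,x_t,v_t)]\,dt+z_t\,dW_t, & y_T&=\varphi(x_T),
\end{aligned}\tag{1}
$$

where the control takes values in a compact set $U$ and the covariance $a=\sigma\sigma^\top$ is uniformly positive definite. The cost is

$$
J(v)=\mathbf E\Big[g(x_T)+h(y_0)+\int_0^T\big(B_t\cdot y_t+l(t,x_t,v_t)\big)dt\Big],\tag{2}
$$

with $h$ convex. We ask for which dynamics the maximum principle characterizes the optimal controls, whatever the other smooth data may be.

Necessary conditions for nonconvex $U$ are due to Peng [12] for forward systems and to Hu [7] for forward-backward systems. The usual converse results, such as those of Zhou [17] and Bahlali [1], require a Hamiltonian that is jointly concave in the state and the control.

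Nondegenerate noise can replace concavity. If $\sigma$ is uncontrolled and the Hamiltonian has a regular minimizer, one can apply the uniqueness theorems of Ma, Protter, and Yong [10] or Delarue [5] to the Hamiltonian system. These theorems do not cover a controlled $\sigma$. The closest work in that case is by Wang and Zhang [14]. They observed, formally and in dimension one, that dividing the martingale integrand of the adjoint process by $\sigma$ leads to the Bellman Hamiltonian, and they proved uniqueness for related equations with regular coefficients. The uniqueness theorem for second-order backward equations in [4] also needs regularity, in that case of the second-order process. For a general $U$ the minimizer of the Hamiltonian is discontinuous, and the martingale integrand is only square integrable.

We call a control *extremal* if its adjoint pair $(p,P)$ satisfies $P=\Gamma\sigma$ with $\Gamma$ symmetric, and the control minimizes the Bellman Hamiltonian at $(p,\Gamma)$. It is essentially known that optimal controls are extremal. We prove two results about the converse.

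- If the system has *one controlled state*, meaning that the other $n-1$ coordinates form an autonomous uncontrolled diffusion, then every extremal is optimal (Theorem 2). This includes every system with $n=1$.
- If $b,\sigma$ depend only on $v$, the covariance is not constant, and no linear coordinates give one controlled state, then some smooth cost has nonoptimal extremals (Theorem 3). These also satisfy Peng's second-order principle.

Together these results give an exact criterion for the latter class of coefficients (Theorem 4). For example, the principle is sufficient for $dx=v\,dW$, $v\in[1,2]$, on the line, but not in the plane.

For the first result we bound one component of $p$ by solutions of penalized parabolic equations. Such bounds are in the spirit of the nodal sets of [11], [14]. We pass to the limit with an $L^2$ estimate of the kind used by Dong and Krylov [6].

For the second result we run the adjoint equation forward and steer $p$ to zero with probability one. A matrix $\Gamma$ can select the minimizing control while the noise it causes in $p$ stays tangent to a sphere. Tangential noise is borrowed from the stochastic representation of curvature flows [3], [13]. We combine it with costs that oscillate on finer and finer scales.

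Section 2 states the assumptions, and Section 3 collects auxiliary results. Sections 4 and 5 treat necessity and sufficiency. Section 6 constructs nonoptimal extremals, and Section 7 states the criterion. Section 8 applies it to a variant of the cash flow model of [1].

**2. Formulation of the problem.** Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)$, and let $U$ be a compact subset of a Euclidean space. The set $\mathcal U$ of admissible controls consists of all progressively measurable $U$-valued processes. A control is optimal if it minimizes $J$ over $\mathcal U$.

A function of $(t,x,v)$ is called *smooth* if it and each of its derivatives in $(t,x)$ are bounded and uniformly Lipschitz in $v$. Throughout the paper we assume that

$$
b,\sigma,f,l,g,\varphi,A,B\ \text{are smooth},\qquad h\ \text{is convex and } C^1,\qquad a\ge\nu I\ \text{with }\nu>0.\tag{3}
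$$

We write $M:N=\operatorname{tr}(M^\top N)$, $|M|^2=M:M$, and $\mathcal L^v=b\cdot\nabla+\frac12a:D^2$. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1.** The system has *one controlled state* if, after an invertible linear change of $x$, the coefficients $b_i$ and $a_{ij}$ with $i,j\ge2$ depend only on $t$ and $x'=(x_2,\dots,x_n)$.

The correlations between $x_1$ and $x'$ may still be controlled. If $b,\sigma$ depend only on $v$, the definition says that there is $\xi\ne0$ such that, for all $v,v'\in U$,

$$
b(v)-b(v')\in\mathbf R\xi,\qquad a(v)-a(v')\in\{\xi w^\top+w\xi^\top:\ w\in\mathbf R^n\}.\tag{4}
$$

**3. Preliminary results.** We use two theorems on parabolic equations; see [8, Chs. 4 and 6], [9, Chs. VII and XIV], and [15].

(P1) Let $F^v(t,x,r,\gamma)$ be continuous and uniformly Lipschitz in $(r,\gamma)$. Suppose that $|F^v|$ and its Lipschitz constant in $(t,x)$ are at most $C(1+|r|+|\gamma|)$. Then, for smooth terminal data, the equation

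$$
\partial_tw+\max_v\{\tfrac12a(t,x,v):D^2w+F^v(t,x,w,\nabla w)\}=0
$$

has a solution of finite norm in $C^{1+\alpha/2,2+\alpha}([0,T]\times\mathbf R^n)$ for some $\alpha\in(0,1)$. The same holds with a minimum.

(P2) Bounded classical solutions of linear uniformly parabolic equations with bounded measurable coefficients and right-hand side satisfy interior Hölder estimates. These depend only on the bounds, the dimension, and the ellipticity (the Krylov–Safonov theorem).

Fix $u\in\mathcal U$. Let $q$ solve $\dot q_t=A_t^\top q_t+B_t$, $q_0=\nabla h(y_0^u)$, and put

$$
L=l+q_t\cdot f,\qquad \Phi=g+q_T\cdot\varphi,\qquad I(v)=\mathbf E\Big[\Phi(x_T^v)+\int_0^TL(t,x^v_t,v_t)\,dt\Big].
$$

**Lemma 1.** *The control $u$ is optimal if and only if it minimizes $I$.*

*Proof.* The Itô formula for $q\cdot y^v$ gives $J(v)=h(y_0^v)-q_0\cdot y_0^v+I(v)$. By convexity, $J(v)-J(u)\ge I(v)-I(u)$, which proves one implication.

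For the other, note that $(y_0^v,I(v))=\mathbf EX^v$, where $X^v$ is a terminal term plus a time integral and is $L^2$-continuous in $v$. Follow $u$, but switch to $v$ after time $s$ on an event of $\mathcal F_s$ of probability $\theta$. Since $\mathcal F_{0+}$ is trivial, the resulting pair $(y_0,I)$ tends to $(1-\theta)\mathbf EX^u+\theta\mathbf EX^v$ as $s\to0$. If $u$ is optimal, it follows that $0\le\theta(I(v)-I(u))+o(\theta)$. ∎

**Lemma 2.** *Let $w\in C^{1+\alpha/2,2+\alpha}$ and let $x$ be the trajectory of $u$. If $\partial_iw(t,x_t)$ is an Itô process with martingale part $\int Z\,dW$, then $Z_t=(\nabla\partial_iw)^\top\sigma(t,x_t,u_t)$ a.e.*

*Proof.* Over an interval of length $\tau$, the increment of $\partial_iw(t,x_t)$ is $\nabla\partial_iw\cdot\Delta x+O(\tau^{(1+\alpha)/2}+|\Delta x|^{1+\alpha})$. Multiply by $\Delta W$ and sum over a uniform partition. The remainders tend to zero in $L^1$, so the limit identifies the covariation with $W$. ∎

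**Lemma 3.** *Use the coordinates of Definition 1. Let $\hat a(t,x)$ be measurable with values in the convex hull of $a(t,x,U)$. Let $w\in W^{1,2}_2$, $w(T)=0$, and $R=\partial_tw+\frac12\hat a:D^2w$. With norms in $L^2((s,T)\times\mathbf R^n)$,*

$$
\nu\|\nabla\partial_1w\|^2\le4\langle R,\partial_1^2w\rangle+C\|\nabla w\|^2,\tag{5}
$$

$$
\|w(s)\|_{H^1(\mathbf R^n)}^2+\|\partial_tw\|^2+\|D^2w\|^2\le C(\|R\|^2+\|\nabla w\|^2),\tag{6}
$$

*where $C$ does not depend on $\hat a$ or $s$.*

*Proof.* By density, take $w$ smooth with compact support in $x$. Integration by parts gives $\langle\partial_tw,\partial_1^2w\rangle\ge0$. For $i,j\ge2$, the coefficient $\hat a_{ij}=a_{ij}$ is smooth and independent of $x_1$. Hence

$$
\langle a_{ij}\partial_i\partial_jw,\partial_1^2w\rangle=\langle a_{ij}\partial_i\partial_1w,\partial_j\partial_1w\rangle+\langle(\partial_ja_{ij})\partial_i\partial_1w,\partial_1w\rangle .
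$$

The terms with $i=1$ or $j=1$ already have the form $\hat a_{ij}\,\partial_i\partial_1w\,\partial_j\partial_1w$. Ellipticity and Young's inequality give (5). Next,

$$
\partial_tw+\tfrac12\partial_1^2w+\tfrac12\sum_{i,j\ge2}a_{ij}\partial_i\partial_jw=R+O(|\nabla\partial_1w|).
$$

This operator has smooth coefficients. Its standard $L^2$ estimate, combined with (5), gives (6). ∎

**4. Adjoint equations and necessary conditions of optimality.** The backward adjoint equation of $u$ is

$$
dp_t=-\nabla_x\big(L+b\cdot p_t+\sigma:P_t\big)(t,x_t,u_t)\,dt+P_t\,dW_t,\qquad p_T=\nabla\Phi(x_T).\tag{7}
$$

It has a unique square integrable solution, which is $(p-k,P-K)$ in the notation of [1]. Define

$$
H(t,x,v,p,\Gamma)=L(t,x,v)+b(t,x,v)\cdot p+\tfrac12a(t,x,v):\Gamma .
$$

**Definition 2.** The control $u$ is *extremal* if, a.e. and a.s., $P_t=\Gamma_t\sigma(t,x_t,u_t)$ for a symmetric matrix $\Gamma_t$, and

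$$
H(t,x_t,u_t,p_t,\Gamma_t)=\min_{v\in U}H(t,x_t,v,p_t,\Gamma_t).\tag{8}
$$

Since $\Gamma=P\sigma^\top a^{-1}$, only first-order adjoint processes are involved. The notion is invariant under linear changes of $x$.

By (P1), there is $V\in C^{1+\alpha/2,2+\alpha}$ such that

$$
\partial_tV+\min_vH(t,x,v,\nabla V,D^2V)=0,\qquad V(T)=\Phi .\tag{9}
$$

By the Itô formula, $I(v)-V(0,x_0)$ is the expected time integral of $H-\min H$, evaluated at $(\nabla V,D^2V)$. It can be made arbitrarily small by choosing a minimizer at the points of a fine time grid and holding it in between. Lemma 1 therefore gives

$$
u\text{ is optimal}\iff u_t\text{ minimizes }H(t,x_t,\cdot\,,\nabla V,D^2V)\ \text{ a.e., a.s.}\tag{10}
$$

The next theorem is the classical relation between the adjoint processes and the value function; see [2] and [16, Ch. 5].

**Theorem 1.** *Under (3), an optimal control is extremal, and $p_t=\nabla V(t,x_t)$.*

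*Proof.* Restart the forward equation at time $t$ from $x_t+\theta\xi$, keeping the control $u$. The conditional expected remaining cost is at least $V(t,x_t+\theta\xi)$, with equality at $\theta=0$. By duality between (7) and the linearized equation, its $L^1$ derivative at $\theta=0$ is $p_t\cdot\xi$. Hence $p_t=\nabla V(t,x_t)$. Lemma 2 gives $P=D^2V\sigma$, and (10) gives (8). ∎

**5. Sufficient conditions of optimality.** In this section the system has one controlled state, and we use the coordinates of Definition 1. Let $\mathcal L'$ be the generator of $x'$. For $r\in\mathbf R$ and $\gamma\in\mathbf R^n$, put

$$
G^v(t,x,r,\gamma)=L+b_1r+\tfrac12a_{11}\gamma_1+\sum_{j\ge2}a_{1j}\gamma_j,\qquad G=\min_vG^v,\qquad\Delta^v=G^v-G .
$$

Let $G^v_1$ be the derivative in $x_1$ with $(r,\gamma)$ fixed. The notation $G^v[\pi]$ means evaluation at $(r,\gamma)=(\pi,\nabla\pi)$. The chain rule gives

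$$
\mathcal A^v\pi:=\mathcal L^v\pi+G^v_1[\pi]=\mathcal L'\pi+\partial_1\big(G^v[\pi]\big).\tag{11}
$$

Equation (9) reads $\partial_tV+\mathcal L'V+G[\partial_1V]=0$. Thus $\partial_1V$ is a weak solution of

$$
\partial_t\pi+\mathcal L'\pi+\partial_1\big(G[\pi]\big)=0,\qquad\pi(T)=\partial_1\Phi .\tag{12}
$$

For $N\ge1$, (P1) provides a classical solution of

$$
\partial_t\pi^N+\max_v\{\mathcal A^v\pi^N-N\Delta^v[\pi^N]\}=0,\qquad\pi^N(T)=\partial_1\Phi .\tag{13}
$$

**Lemma 4.** *If $u$ is extremal, then $p^1_t\le\pi^N(t,x_t)$.*

*Proof.* Put $\gamma_t=\Gamma_te_1$. Symmetry of $\Gamma$ gives $\partial_1\sigma:P=\frac12\partial_1a:\Gamma$. Hence (7) and (8) imply

$$
dp^1_t=-G_1^{u_t}(t,x_t,p_t^1,\gamma_t)\,dt+\gamma_t^\top\sigma\,dW_t,\qquad\Delta^{u_t}(t,x_t,p^1_t,\gamma_t)=0 .
$$

The process $Y_t=p_t^1-\pi^N(t,x_t)$ has martingale integrand $Z=(\gamma-\nabla\pi^N)^\top\sigma$. By (13), its drift is at least

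$$
G_1^u[\pi^N]-G_1^u(p^1,\gamma)-N\big(\Delta^u[\pi^N]-\Delta^u(p^1,\gamma)\big)\ge-C_N(|Y|+|Z|).
$$

Since $Y_T=0$, the Itô formula gives $\mathbf E(Y_t^+)^2\le C_N'\int_t^T\mathbf E(Y_s^+)^2ds$. Thus $Y\le0$. ∎

**Lemma 5.** *A subsequence of $\pi^N$ converges to $\partial_1V$ locally uniformly in $(0,T)\times\mathbf R^n$.*

*Proof. Step 1: uniform estimates.* Choose measurably a minimizer $v'(t,x)$ of $G^v[\pi^N]$ and a maximizer $v''(t,x)$ in (13). Then

$$
\partial_t\pi^N+\mathcal A^{v'}\pi^N\le0\le\partial_t\pi^N+\mathcal A^{v''}\pi^N,\qquad N\Delta^{v''}[\pi^N]\le\mathcal A^{v''}\pi^N-\mathcal A^{v'}\pi^N .
$$

So there are probability measures $m_N(t,x,dv)$ on $\{v',v''\}$ such that

$$
\partial_t\pi^N+\int\mathcal A^v\pi^N\,dm_N=0,\tag{14}
$$

$$
\int\Delta^v[\pi^N]\,dm_N\le\frac CN\big(1+|\pi^N|+|\nabla\pi^N|+|D^2\pi^N|\big).\tag{15}
$$

Equation (14) is linear and uniformly parabolic, with bounds independent of $N$. The parabolic maximum principle and (P2) give a subsequence that converges boundedly and locally uniformly to a function $\pi$.

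Let $\rho=\exp(-\sqrt{1+|x|^2})$ and $w^N=\rho(\pi^N-\partial_1\Phi)$. Apply (6) with $\hat a_N=\int a\,dm_N$. Here $|R|\le C(\rho+|w^N|+|\nabla w^N|)$, so the Gronwall lemma bounds $w^N$ in $W^{1,2}_2$. Consequently $d^N=\rho(\pi^N-\pi)$ tends to zero weakly in $W_2^{1,2}$. By dominated convergence and interpolation, it also tends to zero strongly in $L^2(0,T;H^1)$. Using (15) and taking a further subsequence, we obtain

$$
\int\Delta^v[\pi]\,dm_N\to0\quad\text{a.e.}\tag{16}
$$

*Step 2: the limit solves (12).* At almost every point, $\pi$, $\nabla\pi$, and $G[\pi]$ are differentiable in $x_1$. Fix such a point. For every $v$ with $\Delta^v[\pi]=0$ there, the nonnegative function $\Delta^v[\pi]$ has a minimum, so $\partial_1(G^v[\pi])=\partial_1(G[\pi])$. By (16), every weak limit of $m_N$ is carried by these $v$. Therefore

$$
\int\partial_1(G^v[\pi])\,dm_N\to\partial_1(G[\pi])\quad\text{a.e.}
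$$

After multiplication by $\rho$, this convergence is dominated in $L^2$.

Let $F$ be the left side of (12) evaluated at $\pi$. By (11) and (14),

$$
\partial_td^N+\tfrac12\hat a_N:D^2d^N\to-\rho F\quad\text{strongly in }L^2.\tag{17}
$$

Since $\partial_1^2d^N\to0$ weakly, (5) shows that $\nabla\partial_1d^N\to0$ strongly. All other terms on the left of (17) have coefficients independent of $N$, so they tend to zero weakly. Thus $F=0$.

*Step 3: identification.* Put $w=\pi-\partial_1V$. The difference $G[\pi]-G[\partial_1V]$ lies between the values of $G^v[\pi]-G^v[\partial_1V]$ at two minimizers, one for each function. It therefore equals

$$
\hat b_1w+\tfrac12\hat a_{11}\partial_1w+\sum_{j\ge2}\hat a_{1j}\partial_jw
$$

for a convex combination $(\hat b,\hat a)$ of the coefficients. Testing the difference of the two equations (12) with $\rho^2w$ gives

$$
\frac d{dt}\int\rho^2w^2\ge\int\rho^2\big(\nabla w^\top\hat a\,\nabla w-C|w||\nabla w|-Cw^2\big)\ge-C\int\rho^2w^2 .
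$$

Since $w(T)=0$, we conclude that $w=0$. ∎

**Theorem 2** (Sufficient conditions of optimality). *Assume (3), and suppose that the system has one controlled state. Then a control is optimal if and only if it is extremal.*

*Proof.* Let $u$ be extremal. Lemmas 4 and 5 give $p^1_t\le\partial_1V(t,x_t)$. The change $x_1\mapsto-x_1$ gives the opposite inequality. By Lemma 2, $\Gamma_te_1=\nabla\partial_1V(t,x_t)$. The terms of $H$ that depend on $v$ involve only $p^1$ and $\Gamma e_1$, so (8) implies the condition in (10). The converse is Theorem 1. ∎

**6. Extremals that are not optimal.** In this section we assume that

$$
b,\sigma\text{ depend only on }v,\qquad a\text{ is not constant},\qquad\text{no }\xi\ne0\text{ satisfies (4)}.\tag{18}
$$

We take $J(v)=\mathbf E\int_0^Tl\,dt$, so that $L=l$ and $\Phi=0$. The second-order adjoint process is then

$$
Q_t=\mathbf E\Big[\int_t^TD^2l(s,x_s,u_s)\,ds\ \Big|\ \mathcal F_t\Big].
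$$

Put $\Sigma=\sigma(v)-\sigma(u_t)$. Peng's condition [12] is

$$
l(t,x_t,v)-l(t,x_t,u_t)+(b(v)-b(u_t))\cdot p_t+P_t:\Sigma+\tfrac12\operatorname{tr}(\Sigma^\top Q_t\Sigma)\ge0,\quad v\in U.\tag{19}
$$

For an extremal, the left side equals $H(v)-H(u_t)+\frac12\operatorname{tr}(\Sigma^\top(Q_t-\Gamma_t)\Sigma)$. So an extremal with $\Gamma\le Q$ satisfies (19).

**6.1. Choice of control values.** For a unit vector $e$ and a symmetric matrix $D$, let $\Pi_e=I-ee^\top$ and $D^e=\Pi_eD\Pi_e$. Then $D^e=0$ exactly when $D=ew^\top+we^\top$ for some $w$.

Call $e$ *rigid* if $(a(v)-a(v'))^e=0$ for all $v,v'$, and let $\Xi$ be the set of rigid unit vectors. A nonzero quadratic form has at most two nonproportional linear factors. After a linear change of variables we may therefore assume that $\Xi\subset\{\pm e_1,\pm e_2\}$.

**Lemma 6.** *There are $v_0,\dots,v_K\in U$ such that $\beta_k=b(v_k)-b(v_0)$ and $D_k=a(v_k)-a(v_0)$ have the following properties.*

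(a) *For each $e\in\Xi$, some $k$ has $D_k\ne0$ and $\beta_k\notin\mathbf Re$.*

(b) *For every unit vector $e$, $\max_k|D_k^e|\ge c\operatorname{dist}(e,\Xi)^2$. The distance is read as $1$ if $\Xi$ is empty.*

*Proof.* Take two points of $U$ at which $a$ differs, and let $e\in\Xi$. If $b$ agrees at these points modulo $\mathbf Re$, then (18) provides a third point where it differs. At this third point, $a$ differs from at least one of its first two values. In either case we obtain a pair, meeting the original one, on which both $a$ and $b$ modulo $\mathbf Re$ differ.

If there is a second rigid line, repeat the argument starting from this pair. Take $v_0$ common to the pairs obtained, and include their other points. This gives (a). Add points until the $D_k$ span all differences of $a$.

If $\Xi$ is empty, (b) follows by compactness. Otherwise $D_k=\xi w_k^\top+w_k\xi^\top$ with $\xi\in\Xi$, and $|D_k^e|\ge|\Pi_e\xi||\Pi_ew_k|$. If the $w_k$ do not all lie on one line, then $\max_k|\Pi_ew_k|\ge c$. If they do, that line is rigid. Both cases give (b). ∎

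**6.2. Arcs and blocks.** We identify $v_k$ with $k$ and construct costs $L_k(t,x)$. An *arc* is a progressively measurable process $(x,p,u,\Gamma)$, with $\Gamma$ symmetric, such that

$$
dx=b(u)\,dt+\sigma(u)\,dW,\qquad dp=-\nabla L_u(t,x)\,dt+\Gamma\sigma(u)\,dW,\tag{20}
$$

and $u_t$ minimizes

$$
S_k=L_k(t,x_t)+\beta_k\cdot p_t+\tfrac12D_k:\Gamma_t,\qquad0\le k\le K .
$$

To *steer* means to continue an arc from its current state so that the stated conclusion holds almost surely. The costs are deterministic and fixed in advance. Only $u$ and $\Gamma$ are chosen according to the past.

Let $\delta>0$ be small, and let $\Lambda(t)\ge\delta^{-15}$ be smooth. Constants below do not depend on $\delta$ or $\Lambda$. The default costs are $L_0=0$ and $L_k=\Lambda$ for $k\ge1$. We alter them inside disjoint time intervals. We shall always have $|L_0|+|p|\le C$ and $|\Gamma|\le C\delta^{-14}$, so an index whose cost equals $\Lambda$ is never a minimizer.

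*Ripples.* Fix a coordinate $i$, numbers $\varepsilon,\lambda>0$, and two indices called *on* and *off*. Divide $[t_0,t_0+\lambda^2]$ into six equal slots $I_0,\dots,I_5$. Let $\psi_1,\dots,\psi_4$ be the functions $\pm\sin,\pm\cos$. Let $\zeta_j$ be a rescaled copy of a fixed nonzero smooth function with values in $[0,1]$, supported in the middle third of $I_j$. Put

$$
\ell_j=\varepsilon\zeta_j(t)\psi_j(x_i/\lambda),\qquad\ell=\ell_1+\dots+\ell_4 .
$$

*Plan $j$* is the control $o_j(t)$ that is on in $I_j$ and off elsewhere. Define

$$
\Psi_j(t,x)=\varepsilon\int_t^{t_0+\lambda^2}\zeta_j(s)\exp\Big(-\frac1{2\lambda^2}\int_t^sa_{ii}(o_j)\Big)\,\psi_j\Big(\frac1\lambda\Big(x_i+\int_t^sb_i(o_j)\Big)\Big)ds .
$$

This function vanishes at $t_0+\lambda^2$, and

$$
(\partial_t+\mathcal L^{o_j})\Psi_j+\ell_j=0,\qquad|\partial_i^r\Psi_j|\le\varepsilon\lambda^{2-r}.\tag{21}
$$

Also $\partial_i^r\Psi_j(t_0,x)=\varepsilon\lambda^{2-r}[c_j\psi_j^{(r)}(x_i/\lambda)+O(\lambda)]$, with constants $c_j>0$. Hence there is $c_0>0$ such that, for small $\lambda$, every $x$, either sign, and $r\in\{1,2\}$,

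$$
\pm\partial_i^r\Psi_j(t_0,x)\ge c_0\varepsilon\lambda^{2-r}\quad\text{for some }j.\tag{22}
$$

*Tilts.* We shall work with $\tilde p=p-\nabla\chi(t,x)$ and $\tilde\Gamma=\Gamma-D^2\chi(t,x)$. The *tilt* $\chi$ is either zero or a previously chosen function $\Psi_j$ of a longer ripple. It will satisfy

$$
|\nabla\chi|,\ |D^2\chi|,\ |\nabla(\partial_t+\mathcal L^k)\chi|\le\delta^{-1}\quad\text{for all }k.\tag{23}
$$

By the Itô formula,

$$
d\tilde p=-\nabla\big[L_u+(\partial_t+\mathcal L^u)\chi\big]dt+\tilde\Gamma\sigma(u)\,dW .\tag{24}
$$

*Blocks.* A *block of type $(i,k)$* uses a ripple in $x_i$ with on $=k$ and off $=0$. Its parameters $(\varepsilon,\lambda)$ are either $(\delta^{-2},\delta^{12})$ or $(\delta^{-14},\delta^{15})$. Its only altered cost is

$$
L_k=(1-\zeta)\Lambda+\zeta\kappa\varepsilon+\ell,\qquad\kappa=2+\max_k|D_k|,
$$

where the smooth cutoff $\zeta(t)\in[0,1]$ equals $1$ on $I_1,\dots,I_4$ and vanishes near the ends of the block.

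If $|\tilde\Gamma|\le\varepsilon$, then $|\ell+\beta_k\cdot p+\frac12D_k:\Gamma|\le\kappa\varepsilon$, so $0$ is a minimizer. If $\zeta=1$ and we add to $\tilde\Gamma$ a symmetric matrix $\Theta$ with

$$
D_k:\Theta=-4\kappa\varepsilon,\qquad|\Theta|\le C\delta^{-14},\tag{25}
$$

then $k$ is a minimizer. Each of the following rules therefore produces an arc.

- To *idle* is to take $u=0$ and $\tilde\Gamma=0$. Then $\tilde p$ moves with speed at most $\delta^{-1}$.
- To *run plan $j$ until a stopping time $\tau$* is to take $u=o_j$ and $\tilde\Gamma=D^2\Psi_j+\Theta\mathbf 1_{I_j}$ before $\tau$, and to idle afterwards. All such times are capped at the end of the block.

In the second case put $M_t=\int_{t_0}^t\mathbf 1_{I_j}\Theta\sigma(k)\,dW$. By (21) and (24), the increment of $\tilde p$ over the block is

$$
-\nabla\Psi_j(t_0,x_{t_0})+M_\tau+\nabla\Psi_j(\tau,x_\tau),\tag{26}
$$

up to an error of at most $\lambda^2/\delta$.

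**6.3. Three steering lemmas.** The first lemma moves $\tilde p$ between convex sets, provided that nothing has to be gained in a rigid direction. Write $s_{\mathcal K}(e)=\max_{z\in\mathcal K}e\cdot z$.

**Lemma 7.** *There are costs on an interval of length $\delta^2$ with the following property. Let $\mathcal K,\mathcal K'\subset[-3,3]^n$ be compact convex sets with $s_{\mathcal K}\le s_{\mathcal K'}$ on $\Xi$. For any tilt, $\tilde p$ can be steered from $\mathcal K$ to within $3\delta$ of $\mathcal K'$. Moreover, $|\Gamma|\le C\delta^{-4}$ and $\int|D^2L_u|\,dt\le C\delta^{-13}$.*

*Proof.* Use $N=\lceil\delta^{-11}\rceil$ rounds. Each round consists of one block of every type, with $(\varepsilon,\lambda)=(\delta^{-2},\delta^{12})$. The total duration is $O(\delta^{13})$. Let $\mathcal K''$ be the closed $\delta/2$-neighborhood of $\mathcal K'$, and put

$$
\mathcal K_m=(1-m/N)\mathcal K+(m/N)\mathcal K'',\qquad d_m=\delta+m\delta^{22}.
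$$

We arrange that $\operatorname{dist}(\tilde p,\mathcal K_m)\le d_m$ after $m$ rounds. In one round the tilt displaces $\tilde p$ by at most $\delta^{22}$.

At the start of round $m+1$, let $z$ be the projection of $\tilde p$ on $\mathcal K_{m+1}$, and put $r=|\tilde p-z|$. If $r\le d_m$, idle throughout the round. Otherwise write $\tilde p-z=re$. Then

$$
d_m<r=e\cdot\tilde p-s_{\mathcal K_{m+1}}(e)\le d_m+N^{-1}\big(s_{\mathcal K}(e)-s_{\mathcal K'}(e)-\delta/2\big).
$$

It follows that $r\le d_m+C\delta^{11}\le2\delta$. Since the support functions are Lipschitz, it also follows that $\operatorname{dist}(e,\Xi)\ge c\delta$.

By Lemma 6, choose $k$ with $|D_k^e|\ge c\delta^2$. Choose $i$ with $|e\cdot e_i|\ge n^{-1/2}$. Idle except in the block of type $(i,k)$. At its starting time $t_0$, use (22) to choose $j$ so that $\mu=re-\nabla\Psi_j(t_0,x_{t_0})$ satisfies

$$
|\mu|^2\le r^2-c\delta^{11}.
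$$

Run plan $j$ until $|M|$ reaches $\delta^5$, with

$$
n_t=\tfrac12\mu+M_t,\qquad\hat n_t=\frac{n_t}{|n_t|},\qquad\Theta_t=-4\kappa\varepsilon\,\frac{D_k^{\hat n_t}}{|D_k^{\hat n_t}|^2}.
$$

Before $\tau$ we have $|\hat n_t-e|\le C\delta^4$, so $|D_k^{\hat n_t}|\ge c\delta^2$ and $|\Theta|\le C\delta^{-4}$. The stopped equation for $M$ has Lipschitz coefficients and hence a strong solution. Condition (25) holds.

Since $\Theta_tn_t=0$, the process $|n_t|^2$ has no martingale part. Thus $|n_\tau|^2\le|\mu|^2/4+C\delta^{16}$. The parallelogram identity gives

$$
|\mu+M_\tau|^2+|M_\tau|^2\le|\mu|^2+C\delta^{16}\le r^2-c\delta^{11}.
$$

If $\tau$ is the end of the block, then $\nabla\Psi_j(\tau,\cdot)=0$ and $|\mu+M_\tau|\le r-c\delta^{10}$. If $\tau$ comes earlier, then $|M_\tau|^2=\delta^{10}$, so $|\mu+M_\tau|\le r-c\delta^9$, while $|\nabla\Psi_j|\le\delta^{10}$. In both cases (26) shows that the round ends with

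$$
|\tilde p-z|\le r-c\delta^{10}+\delta^{22}\le d_{m+1}.
$$

This completes the induction. Idle for the rest of the interval, which moves $\tilde p$ by at most $\delta$. The final distance to $\mathcal K'$ is at most $d_N+3\delta/2\le3\delta$. Each block contributes at most $\varepsilon$ to $\int|D^2L_u|\,dt$, which gives the last bound. ∎

To gain in a rigid direction, we use Lemma 7 to position $\beta_k\cdot p$. This term then selects the control in place of $\Theta$.

**Lemma 8.** *Let $e\in\Xi$, and let $\mathcal B$ be a product of intervals with $[-\frac12,\frac12]^n\subset\mathcal B\subset[-2,2]^n$. Form $\mathcal B'$ by moving the face with outer normal $e$ inward by $c\sqrt\delta$ and the other faces outward by $C\delta$. For suitable $c,C$, there are costs on an interval of length $\delta$ for which $p$ can be steered from $\mathcal B$ into $\mathcal B'$. The two bounds in Lemma 7 remain valid.*

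*Proof.* By symmetry, take $e=e_1$ and $\mathcal B=[-r',r]\times\mathcal C$. Choose $k$ as in Lemma 6(a). Assign the names on and off to $0$ and $k$ so that $\beta=b(\mathrm{on})-b(\mathrm{off})$ satisfies $\beta\cdot e_1\le0$. Choose $w\perp e_1$ with $|w|=1/4$ and $4\theta:=\beta\cdot w>0$.

Use a ripple $\ell$ in $x_1$ with $\lambda=\sqrt\delta$ and a small constant $\varepsilon$. Its functions $\Psi_j$ satisfy (23).

*The costs.* During the first $\delta^2$ time units of each slot, use the costs of Lemma 7. On the rest of the slot, set $L_k=(1-\zeta)\Lambda+\zeta E$ and then add $\ell$ to $L_{\mathrm{on}}$. The cutoff $\zeta$ vanishes near the ends of this remaining interval and equals $1$ except within $\delta^2$ of them. The constant $E$ is chosen so that, when $\zeta=1$,

$$
L_{\mathrm{on}}-L_{\mathrm{off}}=\ell-r\beta\cdot e_1 .
$$

Fix $\varepsilon$ so small that, whenever $\zeta=1$ and $|\tilde\Gamma|\le C\delta^2$,

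$$
\big|S_{\mathrm{on}}-S_{\mathrm{off}}-\beta\cdot(\tilde p-re_1)\big|\le\theta .\tag{27}
$$

This is possible by (21), for $\chi=0$ and for each $\chi=\Psi_j$.

*The initial decision.* If $p^1\ge0$, choose $j$ with $\partial_1\Psi_j(t_0,x_{t_0})\ge c_0\varepsilon\sqrt\delta$. Adopt plan $j$ and the tilt $\chi=\Psi_j$. Then $\tilde p$ lies in the box

$$
\mathcal R=[-\varepsilon\sqrt\delta,\ r-c_0\varepsilon\sqrt\delta]\times\mathcal C .
$$

Call its right face *outer* and its left face *inner*.

If $p^1<0$, adopt the plan that is always off, take $\chi=0$, and put $\mathcal R=[-r',0]\times\mathcal C$. Now the left face is outer and the right face is inner.

We claim that, over one slot, $\tilde p$ can be steered into the box obtained by moving the inner face outward by $C\sqrt\delta$ and all other faces outward by $C\delta$. Six applications of the claim prove the lemma, because $p=\tilde p$ at the end.

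*The first part of a slot.* Consider the pyramid whose base is the inner face of the current box and whose apex lies on its outer face. The component of the apex orthogonal to $e_1$ is $-w$ if the plan is on in this slot, and $w$ otherwise. The pyramid and the box have the same support function at every $\pm e_i$. Lemma 7 therefore brings $\tilde p$ to within $3\delta$ of the pyramid.

At the apex, $\beta\cdot(\tilde p-re_1)$ is at most $-3\theta$ if the plan is on, and at least $3\theta$ if it is off.

*The rest of the slot.* Put

$$
\bar S=L_k-L_0+\beta_k\cdot p+\tfrac12D_k:D^2\chi,\qquad M=\int\tilde\Gamma\sigma(u)\,dW,\qquad\omega=\delta^2-|M|^2,
$$

with $M$ starting from zero. Alternate between two rules, beginning with the first:

- take $u=0$ and $\tilde\Gamma=2\omega D_k/|D_k|^2$ until $\bar S=-\omega$;
- take $u=k$ and $\tilde\Gamma=-2\omega D_k/|D_k|^2$ until $\bar S=\omega$.

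The process $\omega$ solves a linear homogeneous equation with bounded coefficients. It stays positive, including at any limit of the switching times. The process $\bar S$ has a limit at such a time, so the switches cannot accumulate. Since $S_k-S_0=\bar S\pm\omega$ under the respective rules, we obtain an arc. It satisfies $|M|<\delta$ and $|\tilde\Gamma|\le C\delta^2$.

The drift in (24) is parallel to $e_1$ and bounded by $C/\sqrt\delta$. By (21), it vanishes whenever $u$ agrees with the plan. Thus $\tilde p$ moves by at most $C\sqrt\delta$ along $e_1$ and by at most $\delta$ in the other coordinates. Only the outer face remains to be checked.

Suppose that $\tilde p$ starts within $\theta/|\beta|$ of the apex. By (27), $u$ then agrees with the plan while $\zeta=1$. The drift acts for a time of at most $2\delta^2$, so the total displacement is $O(\delta)$.

If $\tilde p$ starts farther from the apex, it lies at depth at least $c$ behind the outer face, because the pyramid has bounded diameter and height at least $1/4$. A displacement of $C\sqrt\delta$ cannot bring it to that face. This proves the claim. ∎

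The last lemma will make the second-order adjoint process large.

**Lemma 9.** *Let $D_k\ne0$ and $\chi=0$. A block of type $(i,k)$ with $(\varepsilon,\lambda)=(\delta^{-14},\delta^{15})$ admits an arc along which $p$ moves by at most $C\delta$, $|\Gamma|\le C\varepsilon$, $\int|D^2L_u|\,dt\le\varepsilon$, and*

$$
\mathbf E\Big[\int D^2L_u\,dt\ \Big|\ \mathcal F_{t_0}\Big]\ge\tfrac12c_0\varepsilon\,e_ie_i^\top .
$$

*Proof.* Choose $j$ with $\partial_i^2\Psi_j(t_0,x_{t_0})\ge c_0\varepsilon$. Run plan $j$ with $\Theta=-4\kappa\varepsilon D_k/|D_k|^2$ until $|M|=R\delta$, where $R$ is a constant.

Since $\varepsilon\lambda=\delta$, the conditional probability of stopping before the end is at most $C/R^2$. Choose $R$ so that this is at most $c_0/2$. By (21), the conditional expectation in the statement equals

$$
D^2\Psi_j(t_0,x_{t_0})-\mathbf E[D^2\Psi_j(\tau,x_\tau)\mid\mathcal F_{t_0}].
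$$

Both matrices are multiples of $e_ie_i^\top$, and the second has norm at most $c_0\varepsilon/2$. The other assertions follow from (21) and (26). ∎

**6.4. Construction of the extremals.**

**Theorem 3.** *Assume (3) and (18), and let $T>0$. There is a smooth running cost $l$ with the following property. For $J(v)=\mathbf E\int_0^Tl\,dt$, every $x_0$, and every $\bar p\in[-1,1]^n$, there is an extremal control with $p_0=\bar p$, with $\Gamma$ bounded, and with $\Gamma\le Q$. These controls satisfy Peng's condition (19). For each $x_0$, at most one value of $\bar p$ gives an optimal control.*

*Proof. Step 1: one stage.* Start with $p\in[-1,1]^n$, and perform the following operations.

1. Apply Lemma 8 once for each of the at most four vectors in $\Xi$. The resulting box has support function at most $1-c\sqrt\delta$ on $\Xi$.
2. Apply Lemma 7 with $\chi=0$ and $\mathcal K'=(1-c\sqrt\delta)[-1,1]^n$.
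3. Apply Lemma 9 $N_0$ times for each coordinate $i$. The constant $N_0$ is fixed in Step 3.

For $\delta$ small, depending on $N_0$, this takes less than $5\delta$ time units. Idle for the remainder. The stage ends with $p\in(1-c_1\sqrt\delta)[-1,1]^n$, and throughout it $|\Gamma|\le C_1\delta^{-14}$. The constants $c_1,C_1$ do not depend on $N_0$.

*Step 2: iteration.* For $j\ge j_0$, put

$$
\delta_j=j^{-4/3},\qquad t_j=T-5\sum_{m\ge j}\delta_m,\qquad\eta_{j_0}=1,\qquad\eta_{j+1}=(1-c_1\sqrt{\delta_j})\eta_j .
$$

Take $j_0$ so large that $t_{j_0}>0$ and all preceding estimates apply. Then $T-t_j$ is of order $j^{-1/3}$, and $\eta_j\le C\exp(-cj^{1/3})$. For a large $C_2$, the function

$$
\Lambda_*(t)=C_2\exp\big(-(T-t)^{-1/2}\big)
$$

is therefore at least $\eta_j\delta_j^{-15}$ on $[t_j,t_{j+1}]$ for every $j$.

The definition of an arc is unchanged when $(L_k,p,\Gamma)$ is multiplied by a positive constant. On $[t_j,t_{j+1}]$, use Step 1 with $\delta=\delta_j$ and $\Lambda=\Lambda_*/\eta_j$, multiplied by $\eta_j$. On $[0,t_{j_0}]$, use the default costs with $\Lambda_*$ and idle from $p_0=\bar p$.

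The costs are smooth for $t<T$, since every alteration vanishes near the ends of its interval. All cutoffs and ripples in stage $j$ vary on scales that are fixed powers of $\delta_j$. Both $\eta_j$ and the derivatives of $\Lambda_*$ on that stage decay faster than every power of $\delta_j$. Hence the $L_k$ extend smoothly to $t=T$, with all derivatives bounded.

In stage $j$ we have $|p|\le C\eta_j$ and $|\Gamma|\le C_1h_j$, where $h_j=\eta_j\delta_j^{-14}\to0$. Thus $p_T=0$ and $\Gamma$ is bounded.

*Step 3: the second-order inequality.* In stage $j$, the first two operations contribute at most $h_j$ to $\int|D^2L_u|\,dt$. So does any single block of the third operation. By Lemma 9, the conditional expected contribution of the whole stage to $\int D^2L_u\,dt$ is at least $(N_0c_0/2-1)h_jI$.

Let $N_0c_0>2$, and let $t$ lie in stage $j$. Stages after $j+1$, and blocks of the third operation in stage $j$ that have not yet begun, make nonnegative contributions to $Q_t$. Therefore

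$$
Q_t\ge\big[(N_0c_0/2-1)h_{j+1}-2h_j\big]I .
$$

Since $h_{j+1}\ge h_j/2$, the choice $N_0\ge(4C_1+10)/c_0$ gives $Q_t\ge C_1h_jI\ge\Gamma_t$. Before $t_{j_0}$ we have $Q_t\ge0=\Gamma_t$.

*Step 4: extension to $U$.* Take Lipschitz functions $\theta_k$ on $U$ with $\theta_k(v_m)=\mathbf 1_{\{k=m\}}$, and set

$$
l(t,x,v)=\sum_k\theta_k(v)L_k(t,x)+R\operatorname{dist}(v,\{v_0,\dots,v_K\}).
$$

Along all our arcs, $L_k$, $p$, and $\Gamma$ are uniformly bounded. Hence the Hamiltonian without the distance term is uniformly Lipschitz in $v$. If $R$ exceeds its Lipschitz constant, a minimizer of $H$ over $\{v_0,\dots,v_K\}$ is a minimizer over $U$.

By (20) and $p_T=0$, the pair $(p,\Gamma\sigma(u))$ is the solution of (7). Thus $u$ is extremal, and $\Gamma\le Q$ gives (19). By Theorem 1, $u$ can be optimal only if $\bar p=\nabla V(0,x_0)$. ∎

**7. The criterion for sufficiency.**

**Theorem 4.** *Let $b,\sigma$ be Lipschitz functions of $v\in U$ alone, with $a=\sigma\sigma^\top$ positive definite and not constant. Fix $T>0$ and $x_0$. The following are equivalent.*

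(i) *For all remaining data satisfying (3), every extremal control is optimal.*

(ii) *For every cost $\mathbf E\int_0^Tl\,dt$ with $l$ smooth, every extremal control that also satisfies Peng's condition (19) is optimal.*

(iii) *Some $\xi\ne0$ satisfies (4).*

*Proof.* Theorem 2 shows that (iii) implies (i), and (i) contains (ii). Theorem 3 shows that (ii) implies (iii). ∎

As an example, take $n=2$, unit variances, and a controlled correlation $v\in[-\frac12,\frac12]$. The principle is sufficient if the drift is $(v,0)$ or $(0,v)$. It is not sufficient if the drift is $(v,v)$.

**Remark.** Theorem 2 allows coefficients that depend on $(t,x)$, but we have proved the converse only for coefficients that depend on $v$. The case of constant covariance with drift controlled in several directions is not decided here. The costs in Theorem 3 are infinitely differentiable in $(t,x)$ and Lipschitz in $v$.

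**8. Application to cash flow valuation.** We vary the insurance model of [1, Section 8] by deducting payments from the fund and adding claims noise. The discounted fund $x$ and the present value $y$ of the payments satisfy

$$
dx_t=(\rho u_t-c_t)\,dt+\sigma u_t\,dW^1_t+\kappa\,dW^2_t,\qquad dy_t=(\lambda y_t-c_t)\,dt+z_t\,dW_t,\quad y_T=0,
$$

with constant parameters and $\sigma,\kappa>0$. The investment and payment $(u_t,c_t)$ lie in an arbitrary compact set $U$, which may be finite. The cost is

$$
\mathbf E\Big[g(x_T)-\int_0^TF(t,x_t,c_t)\,dt\Big]+h(y_0).
$$

Here $g$ and $F$ are smooth and need not be convex or concave. The function $h$ is a convex $C^1$ penalty, such as $(y-m_0)^2$ for an initial premium $m_0$.

The adjoint equations give $q_t=h'(y_0)e^{-\lambda t}$ and

$$
dp_t=F_x(t,x_t,c_t)\,dt+P_t^1\,dW^1_t+P_t^2\,dW_t^2,\qquad p_T=g'(x_T).
$$

By Theorem 2, a strategy is optimal if and only if, a.e. and a.s., $\kappa P^1_t=\sigma u_tP^2_t$ and $(u_t,c_t)$ minimizes

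$$
(v,c)\longmapsto p_t(\rho v-c)+q_tc-F(t,x_t,c)+\frac{\sigma^2v^2}{2\kappa}P_t^2
$$

over $U$.

Now suppose that the investment has at least two admissible absolute values, and add a second fund with independent uncontrolled noise and a payment rate that has at least two admissible values. The covariance differences force $\xi\in\mathbf Re_1$ in (4), while the second payment rate violates the drift condition. By Theorem 4, some smooth running cost of the two funds then has nonoptimal strategies that satisfy both (8) and Peng's principle.
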